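# Noise Stability of Infinitely Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Haris, Zhang and Yoshida computed the noise stability of one attention layer with an unstructured Gaussian query–key matrix. We ask what an arbitrarily deep stack of such layers computes, and how stable that function is. At large width the stack holds an election among its $n$ tokens, and after $O(\log n)$ layers every position carries the winner. We show that the MLP activation decides whether the winner survives a random resampling of tokens. Let $r_\ell$ be the $\ell$-th iterate at $0$ of the activation's correlation map. The model is noise stable if $\sum_\ell\sqrt{1-r_\ell}$ converges, and noise sensitive otherwise. ReLU gives a harmonic series, so it narrowly fails to be stable. We also locate the Fourier spectrum. The typical degree is bounded in the ordered phase of signal propagation, and is an explicit power of $\log n$ in the chaotic phase when the activation has nonzero mean. If the activation has mean zero, almost all the weight lies at degree $(0.784\ldots+o(1))n$.

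## 1 Introduction

Noise stability measures the simplicity of a model through the correlation between its outputs on an input and on a noisy copy. Haris et al. (2026) proposed it for Transformers and evaluated it for single layers. They also tried composing the single-layer formulas, and found that the resulting recurrence does not describe deep Transformers in general.

Their *unstructured case* suggests a different approach to depth. When the query–key matrix is Gaussian and the width is large, each token attends to one randomly chosen token. They describe the attention matrix as a random permutation. It is in fact a random *mapping*: different rows can choose the same token. This has no effect on their formula for one row, but it governs the deep model. Positions that choose the same token merge, and eventually one token is left. Fixed-length inputs therefore have a nontrivial infinite-depth limit, and we can ask:

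> *How noise stable is the identity of the last surviving token?*

The answer ranges from bounded degree to degree linear in $n$, as for parity. The whole range is reached by subtracting a constant from ReLU.

### 1.1 Our Contributions

We work with the simplified architecture of Haris et al., which has no residual connections, and take one head per layer.

1. We reduce the wide model to an **election process** (Section 3), and find how one round changes the discrepancy between two sets of candidates (Section 4.1).
2. We prove a **necessary and sufficient condition for noise stability** at infinite depth, for every Lipschitz activation (Theorem 4.3). In the stable case the average sensitivity still diverges, so the two notions of simplicity disagree.
3. We determine the **degree** $D_n$ of a Fourier component drawn according to its weight (Theorems 4.3–4.5), as summarized below. Here $g\sim\mathcal N(0,1)$, $\mathbb E\phi(g)^2=1$ and $\chi=\mathbb E\phi'(g)^2$.

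| Activation $\phi$ | Example: $\phi\propto\mathrm{ReLU}-\tau$ | Typical degree $D_n$ |
|---|---|---|
| ordered, $\chi<1$ | $\tau<0$ | $O(1)$ |
| ReLU | $\tau=0$ | $\exp\Theta(\log\log n/\log\log\log n)$ |
| chaotic, $\chi>1$, nonzero mean | $0<\tau<1/\sqrt{2\pi}$ | $\Theta((\log n)^{a})$, with $a$ explicit |
| mean zero | $\tau=1/\sqrt{2\pi}$ | $(0.784\ldots+o(1))\,n$ |

### 1.2 Related Work

**Sensitivity of Transformers.** Bhattamishra et al. (2023), Hahn and Rofin (2024) and Kövér et al. (2026) study the bias of Transformers toward insensitive functions. The closest work to ours is Haris et al. (2026), whose result for unstructured attention covers one layer. We know of no earlier determination of the spectrum of a random attention network whose depth grows with the context.

**Signal Propagation.** The correlation map and its phases come from Poole et al. (2016). The rate $1-r_\ell\asymp\ell^{-2}$ for ReLU is also known (Hayou et al., 2019). Giorlandino and Goldt (2025) treat attention scores as a correlated Gaussian field and track the similarity of tokens within one sequence. We use the same covariance structure to compare two sequences. Jonasson et al. (2023) show that sign networks with independent Gaussian weights become noise sensitive as their depth diverges. Our models can stay stable at every depth.

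**Token Collapse.** Dong et al. (2021) proved rank collapse for pure attention. Alcalde et al. (2024) showed clustering around leaders for deterministic hardmax layers. Fedorov et al. (2026) and Koubbi et al. (2026) study clustering in diffusion limits of random residual models. Our question is how the outcome of a collapse depends on the input.

**Probabilistic Tools.** Coupling two selections through common scores is the idea of min-hashing (Broder, 1997). Our occupancy estimate resembles those of Karlin (1967), and the majorization step in Lemma 1 goes back to Wong and Yue (1973). Yang (2026) uses hypercontractivity to bound the overlap of two attention rows, much as we do in Appendix D. Janson et al. (2008) analyze the duration of elimination processes.

## 2 Setup

The input $X^0=X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. With $\sigma$ the row-wise softmax, let
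$$X^{\ell+1}=\phi\Big(\sigma\big(X^\ell W^\ell (X^\ell)^T\big)\,X^\ell\, W_V^\ell W_\phi^\ell\Big).$$
The output $f(X)$ is the mean of the rows of $X^L$. All weights are independent. The entries of $W^\ell$ are $\mathcal N(0,1)$, and those of $W_V^\ell,W_\phi^\ell$ are $\mathcal N(0,1/d)$. The activation $\phi$ is Lipschitz and nonconstant, with $\mathbb E\phi(g)^2=1$. It is *centered* if $\mathbb E\phi(g)=0$.

The *correlation map* is $\mathcal C(r)=\mathbb E\,\phi(g)\phi(g')$, where $g,g'$ are $r$-correlated standard Gaussians. By the Hermite expansion, $\mathcal C$ is a power series with nonnegative coefficients, and $\mathcal C(0)=(\mathbb E\phi(g))^2$, $\mathcal C(1)=1$, $\mathcal C'(1)=\chi$. Put
$$r_0=0,\qquad r_{\ell+1}=\mathcal C(r_\ell),\qquad \theta_\ell=(1-r_\ell)^{-1/2},\qquad \gamma_\ell=\frac{1+\theta_\ell}{2}.$$
These sequences are finite and nondecreasing. If $\phi$ is centered then $r_\ell\equiv0$. Otherwise $\theta_1>1$.

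Logarithms are natural unless marked. Constants $c,C>0$ may depend on $\phi$ and may change between lines. We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail.

### 2.1 Fourier Analysis on Tokens

Obtain $Y$ from $X$ by independently keeping each row with probability $\rho$ and resampling it otherwise. This is the type of noise in the regularizer of Haris et al. Define $\mathrm{Stab}_\rho(f)=\frac1d\mathbb E_{X,Y}\langle f(X),f(Y)\rangle$.

The Efron–Stein decomposition (O'Donnell, 2014, Chapter 8) gives $\mathrm{Stab}_\rho(f)=\sum_k\rho^kV_k$, where $V_k\ge0$ is the weight of the components involving exactly $k$ tokens. So the *normalized stability*
$$\frac{\mathrm{Stab}_\rho(f)-\mathrm{Stab}_0(f)}{\mathrm{Stab}_1(f)-\mathrm{Stab}_0(f)}\tag{1}$$
is the generating function of a random degree in $\{1,\dots,n\}$. The mean of this degree is the average sensitivity of $f$ divided by its variance.

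## 3 Deep models hold an "election"

**Definition.** In a *round* with parameter $r\in[0,1)$, label $i$ gives label $j$ the score
$$\sqrt r\,u_j+\sqrt{1-r}\,Z_{ij},\tag{2}$$
where all $u_j,Z_{ij}$ are independent standard Gaussians. Given a finite nonempty set $A$ of labels, each $i\in A$ votes for its highest-scoring $j\in A$. The set $A'$ consists of the labels that receive a vote.

The *election* sets $A_0=A$ and $A_{\ell+1}=A_\ell'$, using independent rounds with parameters $r_0,r_1,\dots$. Its last survivor is $w(A)$. Elections started from different sets use the same scores.

Let $A=[n]$, and obtain $B$ by independently replacing each $i$ by $n+i$ with probability $1-\rho$. Set
$$S_n(\rho)=\mathbb P[w(A)=w(B)].$$

**Theorem 3.1.** *Fix $n,L,\rho$. As $d\to\infty$, the normalized stability (1) converges, in probability over the weights, to a constant equal to $S_n(\rho)+O(n(1-1/e)^L)$.*

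*Proof Sketch.* Distinct tokens at layer $\ell$ have correlation $r_\ell$. Their rescaled logits converge to (2), up to row constants, and the softmax saturates. See Appendix A. ∎

It follows that $S_n(\rho)=\mathbb E\rho^{D_n}$ for a random $D_n\in\{1,\dots,n\}$. Our limits for $S_n$ also hold at any finite depth $L\ge3\log n$.

Following Benjamini et al. (1999), the model is **noise stable** if $S_n(1-\epsilon_n)\to1$ whenever $\epsilon_n\to0$. Equivalently, $D_n$ is tight. It is **noise sensitive** if $S_n(\rho)\to0$ for every $\rho<1$.

By symmetry, the winner is uniform among the current survivors. Hence
$$\mathbb P[w(A)=w(B)\mid A_\ell,B_\ell]\le\frac{|A_\ell\cap B_\ell|}{\max(|A_\ell|,|B_\ell|)}.\tag{3}$$

## 4 Analysis of Noise Stability at Infinite Depth

### 4.1 Noise Stability of a Single Round

We first give two estimates that hold for sets of every size. They control the last rounds, where no law of large numbers applies. Write $\theta=(1-r)^{-1/2}$ and $H_k=\sum_{i\le k}1/i$, and define
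$$\mathrm{dist}(A,B)=2H_{|A\cup B|}-H_{|A|}-H_{|B|}.$$

**Lemma 1 (Number of Survivors).** *Let $|A|=m$.*

*(a) $|A'|$ is stochastically nondecreasing in $m$ and nonincreasing in $r$.*

*(b) $\mathbb E|A'|-1\le(1-1/e)(m-1)$.*

*(c) If $\theta\ge\theta_1>1$, then $\mathbb E|A'|\le Cm^{C/\theta}$.*

**Lemma 2 (Lipschitz Bound).** *For all $r,A,B$, we have $\mathbb E\,\mathrm{dist}(A',B')\le8\,\mathrm{dist}(A,B)$.*

Both are proved in Appendix B. For large sets, the relative discrepancy $\delta$ evolves almost deterministically.

**The Centered Case ($r=0$).** Define
$$\psi_\circ(\delta)=\frac{1-e^{-2\delta/(1+\delta)}}{e-1},\qquad F_\circ(\delta)=\delta+(1-\delta)\psi_\circ(\delta).$$

**Theorem 4.1.** *Let $r=0$, $\Sigma=|A|+|B|$, $\Delta=|A\triangle B|$ and $\Delta'=|A'\triangle B'|$.*

*(a) We have $\operatorname{Var}|A'|=O(|A|)$, $\operatorname{Var}\Delta'=O(\Delta)$, and*
$$\mathbb E|A'|=(1-1/e)|A|+O(1),\qquad \mathbb E\Delta'=(1-1/e)\,\Sigma\,F_\circ(\Delta/\Sigma)+O(1).$$

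*(b) If $\Delta$ is fixed and $\Sigma\to\infty$, then $\Delta'$ converges in law to a sum of $\Delta$ independent copies of*
$$\xi=\mathbf 1\{P\ge1\}+\mathrm{Bin}(P+1,1/e),\qquad P\sim\mathrm{Poisson}(1).$$

The proof is in Appendix C.

**The Noncentered Case ($r>0$).** Define
$$\psi_\theta(\delta)=\Big(2-\frac{1-\delta}{(1+\delta)^{\theta}}\Big)^{1/(1+\theta)}-1,\qquad F_\theta(\delta)=\delta+(1-\delta)\psi_\theta(\delta).$$

**Theorem 4.2.** *Let $|A|=|B|=m$ be large, $|A\cap B|=(1-\delta)m$ and $b=\sqrt{2\log m}$. Suppose $1<\theta_1\le\theta\le b^{1/4}$, and put $\eta=\theta/b$. There are numbers $\mu,\psi$ with*
$$\log\mu=(1+O(\eta))\frac{2\log m}{1+\theta},\qquad\psi=(1+O(\eta))\,\psi_\theta(\delta),$$
*such that*
$$\mathbb E\big||A'|-\mu\big|+\mathbb E\big||A'\cap B'|-(1-\delta)(1-\psi)\mu\big|=O(e^{-cb})\,\mu.$$
*The constants depend only on $\theta_1$.*

*Proof Sketch.* A label receives roughly a Poisson number of votes. Near the survival threshold, the Poisson rates have a power-law tail of index $1/(1+\theta)$. Hypercontractivity gives concentration. See Appendix D. ∎

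Since $F_\theta'(0)=2$ for every $\theta$, a noncentered round doubles a small discrepancy while dividing $\log m$ by $(1+\theta)/2$. The doubling stops when $\delta$ reaches order $1/\theta$. After that, a round adds at most $1/\theta=\sqrt{1-r}$ to $\delta$.

### 4.2 Stability Propagation through All Layers

**Theorem 4.3 (Stability Criterion).** *If $\sum_\ell\sqrt{1-r_\ell}<\infty$, the model is noise stable. Otherwise it is noise sensitive. In both cases $\mathbb ED_n\to\infty$.*

Convexity of $\mathcal C$ gives $1-r_\ell\le\chi^\ell$, so every activation with $\chi<1$ is stable.

For noncentered $\phi$, the number of rounds that matter is
$$T_n=\min\Big\{T:\prod_{\ell<T}\gamma_\ell\ge\log n\Big\}.$$
We write $O_{\mathbb P}$ and $\Theta_{\mathbb P}$ for bounds that hold up to tight random factors.

**Theorem 4.4 (Noncentered Activations).** *If $\phi$ is not centered, then $D_n=O_{\mathbb P}(2^{T_n})$. Moreover:*

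*(a) If $\chi>1$, then $\gamma_\ell$ has a finite limit $\gamma_*>1$, and $D_n=\Theta_{\mathbb P}\big((\log n)^{1/\log_2\gamma_*}\big)$.*

*(b) Let $\phi=\sqrt2\,\mathrm{ReLU}$ and $t_n=\log\log n/\log\log\log n$. Then $S_n(1-2^{-st_n})\to1$ for $s\ge1$, whereas*
$$\limsup_{n\to\infty}S_n(1-2^{-st_n})\le s^{3\pi\log2/\sqrt2}\qquad\text{for }0<s<1.$$
*In particular, $\log D_n=\Theta_{\mathbb P}(t_n)$.*

*Proof Sketch for Theorems 4.3 and 4.4.* We iterate Theorem 4.2 until shortly before round $T_n$ and finish with Lemmas 1 and 2. What remains is a deterministic recursion. See Appendix E. ∎

**Theorem 4.5 (Centered Activations).** *Let $\zeta$ be the extinction probability of the Galton–Watson process with offspring $\xi$, and let $\kappa=1-\zeta^2$. If $\phi$ is centered, then for every $t\ge0$,*
$$S_n(1-t/n)\to e^{-\kappa t}.$$
*Consequently $D_n/n\to\kappa$ in probability.*

Explicitly, $\zeta$ is the smallest root in $[0,1]$ of $s=y\,(e^{-1}+s(e^{y-1}-e^{-1}))$, where $y=1-(1-s)/e$. This gives $\zeta\approx0.464$ and $\kappa\approx0.784$.

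*Proof Sketch.* Each resampled token creates two discrepancies, which reproduce according to $\xi$. Either they die out, or the two elections become almost disjoint. See Appendix F. ∎

## 5 Conclusion

A deep unstructured Transformer outputs a function of one selected token, but the selection can have bounded, polylogarithmic or linear degree. The correlation map of the activation determines which occurs. In this model, that makes precise the connection between signal propagation and spectral concentration that Haris et al. suggested.

Our results concern random weights, one head and no residual connections, with the width sent to infinity first. Several heads or a residual stream would stop tokens from merging exactly, and would require a new argument. For ReLU we found the stability threshold and the order of $\log D_n$, but not a limit law.

## A Proof of Theorem 3.1

Let $h^0_1,\dots,h^0_{2n}$ be the original and replacement tokens. Define $h_i^{\ell+1}=\phi(h_i^\ell W_V^\ell W_\phi^\ell)$. These vectors do not depend on the matrices $W^\ell$. Applying the law of large numbers conditionally at each matrix multiplication gives, in probability,
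$$\Gamma^\ell_{ij}:=\langle h_i^\ell,h_j^\ell\rangle/d\to r_\ell+(1-r_\ell)\mathbf 1\{i=j\}.$$

Given all the $h_i^\ell$, the arrays $h_i^\ell W^\ell(h_j^\ell)^T/d$ are centered Gaussian and independent across layers, with covariances $\Gamma^\ell_{ii'}\Gamma^\ell_{jj'}$. With $r=r_\ell$, they therefore converge jointly in law to
$$(1-r)Z_{ij}+\sqrt{r(1-r)}\,(u_j+u_i')+r\,u'',$$
where all the variables are independent standard Gaussians. Removing the terms constant in $j$ and dividing by $\sqrt{1-r}$ gives (2).

The limit has no ties. So with probability tending to one, within each row the logits of distinct labels differ by at least $d^{3/4}$. We may also assume that $\|h_i^\ell\|$ and $\|W^\ell\|$ are $O(\sqrt d)$, and that $\|W_V^\ell\|,\|W_\phi^\ell\|\le3$.

On this event, each row of $X^\ell$ is within $O(1/d)$ of some $h_i^\ell$, and the labels $i$ move according to the votes. Indeed, if this holds at layer $\ell$, the true logits are within $O(1)$ of those above. The softmax then puts all but $e^{-\Omega(d^{3/4})}$ of its mass on positions holding the best label. The remaining maps are $O(1)$-Lipschitz. The same argument applies to $Y$.

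Thus $\langle f(X),f(Y)\rangle/d$ converges in law to $r_L+(1-r_L)\Omega_L$. Here $\Omega_L$ is the fraction of pairs of positions, one from each run, that hold the same label. Since attention takes convex combinations, all moments of $\|f(X)\|/\sqrt d$ are bounded in $d$. So expectations converge too.

Two independent copies of $(X,Y)$ use disjoint labels and give independent elections. Hence the variance of $\mathrm{Stab}_\rho(f)$ over the weights tends to zero. Since $\Omega_L=0$ when $\rho=0$, the ratio (1) converges to $\mathbb E_\rho\Omega_L/\mathbb E_1\Omega_L$.

Finally, Lemma 1(b) gives $\mathbb P[|A_L|>1]\le n(1-1/e)^L$. Once both elections have ended, $\Omega_L=\mathbf 1\{w(A)=w(B)\}$. ∎

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Rescale the scores to $v_j+Z_{ij}$, where $v_j=\sqrt{r/(1-r)}\,u_j$, and sort so that $v_1\ge\dots\ge v_m$. Given $v$, the votes are independent with a common law $p_1\ge\dots\ge p_m$.

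Suppose we shrink the gaps $v_k-v_{k+1}$, and possibly append a lowest candidate. Translate so that $v_k$ is unchanged. Then the first $k$ biases have weakly decreased and the others have weakly increased, so $p_1+\dots+p_k$ has weakly decreased. This holds for each $k$, so the new law is majorized by the old one.

The new law is therefore obtained by transfers that bring two probabilities closer together. Each transfer stochastically increases the number of occupied labels. To see this, condition on the other votes and on the number $k\ge1$ of votes for the two labels. Both are occupied with probability $1-x^k-(1-x)^k$, which increases as the relative share $x$ approaches $1/2$.

Decreasing $r$ shrinks the gaps. For increasing $m$, let $R=-\log\bar\Phi$, which is increasing and convex. The $R(u_j)$ are independent standard exponentials. By memorylessness, the top $m$ out of $m+1$ exponentials are distributed as $m$ independent exponentials plus a common nonnegative shift. Since $R^{-1}$ is concave, the shift shrinks all gaps. The extra voter can only add a survivor.

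(b) By (a) we may take $r=0$. Then $\mathbb E|A'|-1=(m-1)\big(1-(1-1/m)^{m-1}\big)\le(1-1/e)(m-1)$.

(c) Let $m\ge2$ and $b=\sqrt{2\log m}$. With probability $1-O(1/m)$, all $|u_j|$ and $|Z_{ij}|$ are at most $2b$. Every survivor then satisfies $u_j\ge\max u-4b/(\theta\sqrt r)$. As $R'\le3b$ on $[-2b,2b]$, the value $R(u_j)$ is within $y=12b^2/(\theta\sqrt r)$ of the largest one. The expected number of such labels is
$$m\int_0^\infty e^{-x}(1-e^{-x-y})^{m-1}dx\le e^y\le m^{C/\theta}.\qquad∎$$

**Proof of Lemma 2.** Put $h(A,B)=H_{|A\cup B|}-H_{|A|}$. For any third set $K$,
$$h(A,K)\le h(A,B)+h(A\cup B,K)\le h(A,B)+h(B,K).$$
So $\mathrm{dist}$ is a metric. It is additive along a path from $A$ to $A\cup B$ to $B$ that changes one label at a time. It therefore suffices to treat $B=A\cup\{z\}$ with $|B|=m$, for which $\mathrm{dist}(A,B)=1/m$.

A voter in $A$ changes its vote only in favor of $z$. Hence
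$$k:=|B'\setminus A'|\le\mathbf 1\{z\in B'\}+\mathbf 1\{\text{in }B\text{, no one else votes as }z\text{ does}\}.$$
Each of these two conditions holds for at most $|B'|$ elements of $B$. By symmetry, $\mathbb E[k/|B'|]\le2/m$. Since $k\le2$, we also have $h(A',B')\le2k/|B'|$. Lemma 1(a) now gives
$$\mathbb E\,\mathrm{dist}(A',B')=2\,\mathbb Eh(A',B')+\mathbb EH_{|A'|}-\mathbb EH_{|B'|}\le8/m.\qquad∎$$

## C Proof of Theorem 4.1

We use the following form of the Efron–Stein inequality. If $N$ is a function of independent variables and $N_{-i}$ does not depend on the $i$-th, then $\operatorname{Var}N\le\sum_i\mathbb E(N-N_{-i})^2$. Below, $N_{-i}$ is the count obtained by discarding the votes of $i$. Write $I=A\cap B$, $U=A\cup B$ and $\delta=\Delta/\Sigma$.

(a) The claims about $|A'|$ are immediate. A voter in $I$ votes for $j\in I$ in both runs exactly when $j$ is its favorite in $U$. So the probabilities that the individual voters vote for $j$ in at least one run sum to
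$$2-\frac{|I|}{|U|}=1+\frac{2\delta}{1+\delta}.$$
Each is $O(1/|I|)$, and the voters are independent. Inclusion–exclusion gives
$$\mathbb P[j\in A'\cap B']=1-\frac2e+e^{-1-2\delta/(1+\delta)}+O(1/|I|)=(1-1/e)(1-\psi_\circ(\delta))+O(1/|I|).$$
Summing over $j$ yields the formula for $\mathbb E\Delta'$. In particular $\mathbb E\Delta'=O(\Delta)$.

For the variance, assume $\Delta\ge1$ and note that $|\Delta'-\Delta'_{-i}|\le2$. A voter $i\in I$ affects $\Delta'$ only if its favorite in $U$ lies in $A\triangle B$, or in the symmetric difference produced by the other voters. This has probability at most $(\Delta+\mathbb E\Delta'+2)/|U|$. There are only $\Delta$ voters outside $I$, so $\operatorname{Var}\Delta'=O(\Delta)$.

(b) For $z\in A\triangle B$, let $P_z$ count the voters in $I$ whose favorite in $U$ is $z$. These counts converge to independent $\mathrm{Poisson}(1)$ variables. Every other voter in $I$ casts the same uniform vote in $I$ in both runs. Together those votes leave a fraction $1/e+o_{\mathbb P}(1)$ of $I$ unoccupied.

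Each $z$ accounts for $P_z+1$ further votes: its own, and those of its $P_z$ supporters in the run that lacks $z$. These votes are independent and uniform in their runs. With probability $1-o(1)$ they land on distinct labels of $I$, and each creates a discrepancy exactly when its label was unoccupied. On this event, $z$ itself survives exactly when $P_z\ge1$. ∎

## D Proof of Theorem 4.2

### D.1 The probability of receiving a vote

Write $v=\sqrt r\,u$. A candidate with bias $u$ wins a given vote against $k-1$ random rivals with probability
$$P_k(u)=\int\Phi(t)^{k-1}\,\theta\varphi(\theta(t-v))\,dt.$$
We claim that for real $k\in[m,2m]$ and $|v-(1-1/\theta)b|\le3$,
$$\partial_u\log P_k=(1+O(\eta))\sqrt r\,\theta b,\qquad k\,\partial_k\log P_k=-(1+O(\eta))\,\theta.\tag{4}$$

Let $\nu$ be the probability density proportional to the integrand. It is log-concave, with
$$(\log\nu)'(t)=(k-1)\frac{\varphi(t)}{\Phi(t)}-\theta^2(t-v).$$
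For $|t-b|\le1$ we have $\theta^2(t-v)=\theta b+O(\theta^2)$. Also $m\varphi(b\pm\frac12)\asymp e^{\mp b/2}$. So $(\log\nu)'$ is at least $ce^{b/2}$ at $b-\frac12$, and at most $-b/2$ at $b+\frac12$. By monotonicity $\nu(b\pm\frac34)\le4$, and for $y\ge0$,
$$\nu(b-1-y)\le4e^{-ce^{b/2}(y+1/4)},\qquad\nu(b+1+y)\le4e^{-b(y+1/4)/2}.\tag{5}$$
Hence $\mathbb E_\nu t=b+O(1)$. The first claim follows from $\partial_u\log P_k=\sqrt r\,\theta^2(\mathbb E_\nu t-v)$.

Since $\mathbb E_\nu(\log\nu)'=0$, we also get $k\,\mathbb E_\nu[\varphi/\Phi]=(1+O(\eta))\theta b$. On $[b-1,b+1]$, Mills' ratio gives $-\log\Phi=(1+O(1/b))\,\varphi/(b\Phi)$.

Outside this interval, both $k\varphi/\Phi$ and $-k\log\Phi$ have $\nu$-integral $O(e^{-b})$. On the right they are $O(e^{-b})$ pointwise. On the left they are $O(m(1+t^2))$, and (5) applies. As $\partial_k\log P_k=\mathbb E_\nu\log\Phi$, the second claim follows.

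### D.2 The mean number of survivors

The function $\lambda(u)=mP_m(u)$ is increasing. It is log-concave, being a convolution of log-concave functions. At $v=(1-1/\theta)b+1$ we have $\lambda\ge\frac m2\bar\Phi(b-\theta)>1$. At $v=(1-1/\theta)b-2$, (5) gives $\lambda\le2m\bar\Phi(b+\theta)<1$. So $\lambda(u_*)=1$ at a point
$$u_*=b\sqrt{\frac{\theta-1}{\theta+1}}+O(1),$$
and (4) holds on $J=[u_*-1,u_*+1]$. Since $\sqrt r\,\theta=\sqrt{\theta^2-1}$,
$$(\log\lambda)'=(1+O(\eta))(1+\theta)u_*\quad\text{on }J.\tag{6}$$
Log-concavity of $\lambda\varphi$ to the left of $u_*$, and of $\varphi$ to the right, gives
$$\min(1,\lambda(u))\,\varphi(u)\le\varphi(u_*)\,e^{-cb|u-u_*|}.\tag{7}$$

Let $G(s)=\mathbb E[1-e^{-s\lambda(u)}]$ for $s\in[1,2]$, where $u$ is standard Gaussian, and set $\mu=mG(1)$. By (7) and the bound $G(1)\ge(1-1/e)\bar\Phi(u_*)$, we have $G(1)\asymp\varphi(u_*)/b$. Thus $\log\mu=b^2/(1+\theta)+O(b)$, as claimed.

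Integration by parts gives
$$\int_Js\lambda e^{-s\lambda}(\log\lambda)'\,\varphi\,du=\int_J(1-e^{-s\lambda})\,u\,\varphi\,du+O(e^{-cb})\varphi(u_*).$$
By (6) and (7), this says $sG'(s)/G(s)=(1+O(\eta))/(1+\theta)$. Therefore
$$G(s)/G(1)-1=(1+O(\eta))\,(s^{1/(1+\theta)}-1).\tag{8}$$

Now put $s(u)=2-(1-\delta)P_{(1+\delta)m}(u)/P_m(u)\in[1,2]$. Uniformly in $x\ge0$, we have $1-e^{-(1+O(\eta))x}=(1+O(\eta))(1-e^{-x})$. So (4) gives
$$s(u)-1=(1+O(\eta))\big(1-(1-\delta)(1+\delta)^{-\theta}\big)\quad\text{on }J.$$
Bound $s(u)$ by its extreme values on $J$, apply (8), and use (7) outside $J$. This yields
$$m\,\mathbb E[1-e^{-s(u)\lambda(u)}]=(1+\psi+O(e^{-cb}))\,\mu,\qquad\psi=(1+O(\eta))\psi_\theta(\delta).\tag{9}$$

### D.3 Concentration

For $K\in\{A,B,A\cup B\}$ and $j\in K$, let $p_j^K$ be the probability, given all the biases, that a voter's favorite in $K$ is $j$. Then
$$p_j^K=\int Q(t)\,\theta\varphi(\theta(t-v_j))\,dt,\qquad Q(t)=\prod_{i\in K\setminus\{j\}}\Phi(\theta(t-v_i)).$$
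The factors of $Q(t)$ are independent, with mean $\Phi(t)$.

Gaussian hypercontractivity states that the Ornstein–Uhlenbeck operator with correlation $\sqrt r$ is a contraction from $L^{1+r}$ to $L^2$ (O'Donnell, 2014, Chapter 11). Applied to $\mathbf 1_{(t,\infty)}$, it bounds the variance of each factor by $\bar\Phi(t)^{2/(1+r)}$. If $\bar\Phi(t)\le10\log m/m$, it follows that
$$\frac{\operatorname{Var}Q(t)}{(\mathbb EQ(t))^2}\le C(\log m)^2\,m^{-(1-r)/(1+r)}\le e^{-2b},$$
because $(1-r)/(1+r)\ge1/(2\sqrt b)$. For all other $t$, we have $\mathbb EQ(t)=O(m^{-10})$. Hence
$$\mathbb E\big[\,|p_j^K-P_{|K|}(u_j)|\ \big|\ u_j\big]\le e^{-b}P_{|K|}(u_j)+m^{-9}.\tag{10}$$

Let $I=A\cap B$, and let $N$ be one of the counts $|A'|$, $|A'\cap I|$ and $|(A'\cup B')\cap I|$. Given the biases, the voters are independent. Let $x_{ij}$ be the conditional probability that $i$ votes for $j$ in a run counted by $N$, and put $\Lambda_j=\sum_ix_{ij}$.

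For the first two counts, $\Lambda_j=mp_j^A$. For the third, $\Lambda_j=m(p_j^A+p_j^B-(1-\delta)p_j^{A\cup B})$. Accordingly $\bar\Lambda_j:=\mathbb E[\Lambda_j\mid u_j]$ equals $\lambda(u_j)$ or $s(u_j)\lambda(u_j)$. Summing over $j\in A$ or $j\in I$ as appropriate, we make four approximations in $L^1$.

1. The sum $\sum_j(1-e^{-\bar\Lambda_j})$ has independent terms in $[0,1]$ and mean at most $2\mu$. It is within $O(\sqrt\mu)$ of its mean.
2. By concavity, $|e^{-\Lambda}-e^{-\bar\Lambda}|\le|\Lambda-\bar\Lambda|(1-e^{-\bar\Lambda})/\bar\Lambda$. By (10), replacing $\bar\Lambda_j$ with $\Lambda_j$ costs $O(e^{-b}\mu+1)$.
3. Since $x_{ij}\le2\Lambda_j/m$, we have $|\prod_i(1-x_{ij})-e^{-\Lambda_j}|\le e^{1-\Lambda_j}\sum_ix_{ij}^2=O(1/m)$. So passing to $\mathbb E[N\mid u]$ costs $O(1)$.
4. We have $0\le N-N_{-i}\le2$ and $\sum_i(N-N_{-i})\le N$. Efron–Stein gives $\operatorname{Var}(N\mid u)\le2\mathbb E[N\mid u]$. So passing to $N$ costs $O(\sqrt\mu)$.

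Since $\sqrt\mu\le e^{-b}\mu$, these steps and (9) put the three counts within $O(e^{-cb})\mu$ of
$$\mu,\qquad(1-\delta)\mu,\qquad(1-\delta)(1+\psi)\mu.$$
The same holds with $A$ and $B$ exchanged. To finish, use $|A'\cap B'|=|A'\cap I|+|B'\cap I|-|(A'\cup B')\cap I|$. ∎

## E Proofs of Theorems 4.3 and 4.4

For centered $\phi$, Theorem 4.3 follows from Theorem 4.5. So assume $\theta_1>1$. Write $T=T_n$, which tends to infinity. For a noise rate $\epsilon=\epsilon_n$, define the nondecreasing sequence
$$\delta_1^*=F_\circ(\epsilon),\qquad\delta_{\ell+1}^*=F_{\theta_\ell}(\delta_\ell^*).$$

### E.1 Reduction to the recursion

**Proposition 1.** *(i) If $\delta_T^*\to0$, then $S_n(1-\epsilon)\to1$.*

*(ii) If $\ell=\ell_n\ge1$ and $T-\ell\to\infty$, then $S_n(1-\epsilon)\le1-\delta_\ell^*+o(1)$.*

*Proof.* For a pair of sets, put $m=\max(|A|,|B|)$, $b=\sqrt{2\log m}$ and $\delta=1-|A\cap B|/m$. Call the pair *balanced* if $\min(|A|,|B|)\ge(1-e^{-\sqrt b})m$.

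**Step 1: one round from a balanced pair.** Let $m$ be large and $\theta_1\le\theta\le b^{1/4}$. Pad the smaller set, say $A$, with unused labels to form a set $\tilde A$ of size $m$. By Lemma 2,
$$\mathbb E\frac{|A'\triangle\tilde A'|}{|A'\cup\tilde A'|}\le\mathbb E\,\mathrm{dist}(A',\tilde A')=O(e^{-\sqrt b}).$$
Fix $\beta\in(0,1)$ with $\beta^4>1/\gamma_1$. Apply Theorem 4.2 to $(\tilde A,B)$, and use Markov's inequality at relative error $e^{-\beta\sqrt b}/10$. With probability $1-O(e^{-c\sqrt b})$,
$$\log m'=(1+O(b^{-3/4}))\frac{2\log m}{1+\theta},\qquad\delta'=(1+O(b^{-3/4}))F_\theta(\delta)+O(e^{-c\sqrt b}).\tag{11}$$
The new pair is again balanced, because $b'\le\beta^2b$.

**Step 2: iteration.** Let $x_\ell=\log n/\prod_{i<\ell}\gamma_i$, so that $x_T\le1<x_{T-1}$. We claim that there are positive numbers $\alpha_k\to0$, independent of $n$ and $\epsilon$, with the following property. For large $k<T$ and $\ell=T-k$, with probability at least $1-\alpha_k$,
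$$\log m_\ell\le2x_\ell,\qquad|\delta_\ell-\delta_\ell^*|\le\alpha_k\delta_\ell^*+\alpha_k8^{-k}.\tag{12}$$

Consider a round $\ell=T-i\ge1$ with $i>k\ge16$. Since $\gamma_\ell\ge\sqrt{\theta_\ell}$,
$$x_\ell\ge\gamma_\ell^{\,i-1}\ge\max(\gamma_1^{\,i-1},\theta_\ell^8).$$
So (11) applies as long as the pair is balanced and $\log m_\ell\ge x_\ell/2$. Its relative errors are $O(\gamma_1^{-3i/8})$. Its additive error and failure probability are $O(\exp(-c\gamma_1^{i/4}))$.

Round $0$ obeys the same bounds with $i=T$. Indeed, Theorem 4.1(a) and Chebyshev's inequality give a balanced pair with $\log m_1=x_1+O(1)$ and $\delta_1=\delta_1^*+O(n^{-1/4})$, except with probability $O(n^{-1/2})$. Moreover $\log n\ge\gamma_1^{T-2}$.

The relative errors have a small sum, so by induction $\log m_\ell$ stays in $[x_\ell/2,2x_\ell]$.

It remains to propagate the errors in $\delta$. The function $(1-\delta)(1+\delta)^{-\theta}$ is convex and decreasing. So $\psi_\theta$ is concave and increasing, with $\psi_\theta(0)=0$ and $\psi_\theta'(0)=1$. Consequently $F_\theta$ is increasing, and $F_\theta(\delta)/\delta$ is nonincreasing and at most $2$. Such a map does not enlarge relative errors, and at most doubles additive ones. The accumulated relative error is therefore $O(\gamma_1^{-3k/8})$, and the accumulated additive error is
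$$O\Big(\sum_{i>k}3^{i-k}\exp(-c\gamma_1^{i/4})\Big)=o(8^{-k}).$$
This proves (12). Together with (3), it proves (ii).

**Step 3: the last rounds.** We first show that $|A_T|$ is tight. On the event (12),
$$\log|A_{T-k}|\le2\prod_{T-k\le i<T}\theta_i.$$
By Lemma 1(c), each of the next $k$ rounds satisfies
$$\log|A_{i+1}|\le\log(Ck^2)+C\log|A_i|/\theta_i$$
with probability at least $1-k^{-2}$. So $|A_T|$ is bounded by a function of $k$, with probability at least $1-\alpha_k-1/k$.

Now suppose $\delta_T^*\to0$, and fix $M$ and a large $k$. For large $n$, (12) gives $\delta_{T-k}\le2\alpha_k8^{-k}$. Hence $\mathrm{dist}(A_{T-k},B_{T-k})\le4\delta_{T-k}\le8\alpha_k8^{-k}$. If $|A_T|\le M$ and $A_T\ne B_T$, then $\mathrm{dist}(A_T,B_T)\ge1/(M+1)$. Applying Lemma 2 $k$ times gives
$$1-S_n(1-\epsilon)\le\mathbb P[A_T\ne B_T]\le\mathbb P[|A_T|>M]+\alpha_k+8(M+1)\alpha_k.$$
Let $n\to\infty$, then $k\to\infty$, then $M\to\infty$. ∎

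### E.2 Solving the recursion

Put $z=(1+\theta)\delta$. Since $(1-\delta)(1+\delta)^{-\theta}\le1/(1+z)$,
$$\frac{\delta}{1+2z}\le\frac1{1+\theta}\log\frac{1+2z}{1+z}\le\psi_\theta(\delta)\le\min\Big(\delta,\frac1{1+\theta}\Big).\tag{13}$$
Also $\epsilon\le\delta_1^*\le3\epsilon$. The upper bound in (13) gives, for every $k\ge1$,
$$\delta_T^*\le2^{k+1}\epsilon+\sum_{k\le i<T}\theta_i^{-1}.\tag{14}$$

The lower bound gives $F_\theta(\delta)\ge2\delta/(1+2z)$, that is, $1/F_\theta(\delta)\le1/(2\delta)+1+\theta$. By induction, $1/\delta_\ell^*\le2^{1-\ell}/\epsilon+2(1+\theta_\ell)$. So $z\ge1/3$ in every round from $k_0=\max(1,\lceil\log_2(1/\epsilon)\rceil)$ on. As $1-F_\theta=(1-\delta)(1-\psi_\theta)$, (13) yields
$$1-\delta_\ell^*\le\exp\Big(-\sum_{k_0\le i<\ell}\frac1{5(1+\theta_i)}\Big).\tag{15}$$

**Proof of Theorem 4.3.** If $\sum\theta_i^{-1}<\infty$ and $\epsilon_n\to0$, then (14) gives $\delta_T^*\to0$, and Proposition 1(i) gives stability. If the series diverges and $\epsilon>0$ is fixed, then (15) and Proposition 1(ii) with $\ell=\lfloor T/2\rfloor$ give sensitivity.

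For fixed $\ell$ and $\epsilon$, Proposition 1(ii) also gives
$$\liminf_n\mathbb ED_n\ge\liminf_n\frac{1-S_n(1-\epsilon)}{\epsilon}\ge\frac{\delta_\ell^*}{\epsilon}.$$
As $\epsilon\to0$, the right side tends to $2^{\ell-1}F_\circ'(0)$. Since $\ell$ is arbitrary, $\mathbb ED_n\to\infty$. ∎

**Proof of Theorem 4.4.** For $\epsilon_n\le1/2$, the identity $S_n(\rho)=\mathbb E\rho^{D_n}$ has two consequences. First, $S_n(1-\epsilon_n)\to1$ if and only if $\epsilon_nD_n\to0$ in probability. Second, $S_n(1-\epsilon_n)\to0$ if and only if $\epsilon_nD_n\to\infty$ in probability. Taking $k=T$ in (14) therefore gives $D_n=O_{\mathbb P}(2^T)$.

(a) If $\chi>1$, then $r_\ell$ increases to a fixed point $r_*\in(0,1)$, and strict convexity gives $\mathcal C'(r_*)<1$. The convergence is thus geometric, so $T=\log\log n/\log\gamma_*+O(1)$. If $2^T\epsilon_n\to\infty$, then $T-k_0\to\infty$. Apply (15) and Proposition 1(ii) with $\ell=\lfloor(k_0+T)/2\rfloor$ to get $S_n(1-\epsilon_n)\to0$. Hence $D_n=\Theta_{\mathbb P}(2^T)$, which is the claim.

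(b) For ReLU, $\mathcal C(r)=\frac1\pi\big(\sqrt{1-r^2}+r(\pi-\arccos r)\big)$; see Haris et al. (2026). Thus
$$\mathcal C(1-y)=1-y+\frac{2\sqrt2}{3\pi}y^{3/2}+O(y^{5/2}).$$
Since $r_\ell\to1$, it follows that $\theta_{\ell+1}-\theta_\ell\to\sqrt2/(3\pi)$. Therefore $\theta_\ell^{-1}\sim3\pi/(\sqrt2\,\ell)$ and $T\sim t_n$.

Let $\epsilon=2^{-st_n}$. For $s\ge1$, take $k=\lfloor t_n-\sqrt{t_n}\rfloor$ in (14) to get $\delta_T^*\to0$.

For $0<s<1$, we have $k_0\sim sT$. When $k_0+\sqrt T\le\ell\le T$, (15) gives $\delta_\ell^*\ge c/\sqrt T$, so $z\to\infty$ uniformly in these rounds. By (13), $\psi_{\theta_\ell}(\delta_\ell^*)\ge(\log2-o(1))/\theta_\ell$ there. Summing up to $\ell=\lfloor T-\sqrt T\rfloor$ gives
$$1-\delta_\ell^*\le\exp\Big(-\frac{3\pi\log2}{\sqrt2}\log\frac1s+o(1)\Big).$$
Proposition 1(ii) gives the stated bound. Letting $s\to0$ shows that $t_n/\log D_n$ is bounded in probability. ∎

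## F Proof of Theorem 4.5

All rounds now have $r=0$. We use the notation of Theorem 4.1, with $\delta=\Delta/\Sigma$.

**Large discrepancies change the winner.** We claim that
$$\sup_{A,B:\ |A\triangle B|\ge K}\mathbb P[w(A)=w(B)]\to0\qquad\text{as }K\to\infty.\tag{16}$$
Since $(1-1/e)F_\circ'(0)=1+1/e$, there is $\delta_0>0$ such that $\mathbb E\Delta'\ge1.3\Delta$ whenever $\delta\le\delta_0$ and $\Delta$ is large. In that range, Chebyshev's inequality gives $\mathbb P[\Delta'<1.2\Delta]=O(1/\Delta)$.

These failure probabilities sum geometrically, and $\Sigma$ never increases. So with probability $1-O(1/K)$ we reach a state with $\delta>\delta_0$ and $\Sigma\ge K$.

Run a fixed number $k$ of further rounds. By Theorem 4.1(a), with probability tending to one as $K\to\infty$, the resulting $\delta$ is at least the $k$-th iterate of $F_\circ$ at $\delta_0$, minus $o(1)$. The map $F_\circ$ is continuous and increasing, with $F_\circ(\delta)>\delta$ on $(0,1)$, so these iterates tend to $1$. The right side of (3) is at most $1-\delta$, which proves (16).

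**Small discrepancies branch.** Let $\rho=1-t/n$. Then $\Delta_0$ converges in law to $2N$, where $N\sim\mathrm{Poisson}(t)$. For each fixed $k$, we have $\Sigma_k\to\infty$ in probability. By Theorem 4.1(b), $\Delta_k$ converges in law to the $k$-th generation $\mathcal Z_k$ of a Galton–Watson process with offspring $\xi$ and $2N$ ancestors.

The winners agree if $\Delta_k=0$, and (16) handles $\Delta_k\ge K$. Since $\mathbb P[\xi=0]>0$, the branching process either dies out or tends to infinity. Hence $\mathbb P[0<\mathcal Z_k<K]\to0$ as $k\to\infty$. Letting $n\to\infty$, then $k\to\infty$, then $K\to\infty$ gives
$$S_n(1-t/n)\to\mathbb E\zeta^{2N}=e^{-(1-\zeta^2)t}.$$

Since $D_n\le n$, this says that $\mathbb Ee^{-tD_n/n}\to e^{-\kappa t}$ for all $t\ge0$. By the continuity theorem for Laplace transforms, $D_n/n\to\kappa$ in probability. ∎
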